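# ZERO-LAG EXTRAPOLATION: EXACT SELECTION OF INTERACTING FEATURES IN NONSINGULAR LATTICE GIBBS MODELS WITH HIDDEN CONFOUNDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finding the genes through which neighboring cells interact is a basic task in spatial omics. A direct interaction is defined by conditioning on all other features, including unmeasured ones. We show that this conditioning can be avoided.

We consider finite-valued nearest-neighbor Gibbs fields on $\mathbb Z^d$, $d\ge2$, that are stationary and reflection positive, as every unique Gibbs measure of our model is. The coupling between cells is symmetric and is nonsingular on the features it involves. Dependence within a cell is arbitrary, and any finite number of features may be hidden.

Our scores extrapolate the frequencies of small spatial patterns to lag zero. A two-feature score recovers every fully observed group of interacting features, for interactions of any order and without faithfulness. For pairwise positive definite couplings, the spatial pattern of a *single* feature decides whether it interacts with another, even an unmeasured one. Under boundedness and concentration assumptions, and at fixed signal strength, one snapshot of $O(\log p)$ cells suffices for $p$ features. Counterexamples show that neither $d\ge2$ nor nonsingularity can be dropped.

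## 1 INTRODUCTION

Spatial transcriptomics records many genes at each position of a tissue, often on a regular grid. Two genes in adjacent cells may be dependent because they interact across the cell boundary. They may also be dependent because one regulates the other inside each cell, or because both follow an unmeasured, spatially clustered cell state.

Dong and Kluger (2023) proposed to select the interacting features first and to learn a graph afterwards. Their method, GEASS, compares two feature sets through a difference of two unconditional mutual informations, one between neighbors and one within a cell. This raises a question that goes beyond their particular loss: *can a statistic that never conditions on the remaining features tell exactly which features interact across cells?* Several obstacles remain.

- The GEASS guarantee is proved for time series. It says that the selected features interact, but not that all interacting features are selected.
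- It assumes causal sufficiency, faithfulness, acyclicity and an additional information inequality.
- Conditioning on the measured features does not remove dependence carried by hidden ones.
- Higher-order interactions can be invisible in low-order marginals. Standard algorithms for Markov fields of order $r$ take time $p^{\Theta(r)}$ (Klivans and Meka, 2017).

**Our contribution.** We answer the question for stationary, reflection positive, finite-valued Gibbs fields on $\mathbb Z^d$, $d\ge2$, with symmetric nonsingular nearest-neighbor coupling. Interactions in this model are undirected. We call their connected components *modules*.

1. **Two features at a time suffice.** An explicit score never joins different modules and connects every fully observed module (Theorem 2.5). The coupling of such a module then has a closed formula (Theorem 3.3). Both statements hold for every within-cell dependence, including dependence on hidden autocorrelated features.
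2. **One feature at a time suffices for pairwise positive definite couplings.** The law of one feature determines whether it interacts, even when its partners are hidden (Theorem 2.6).
3. **One snapshot suffices.** The scores can be computed almost surely from one infinite configuration (Theorem 3.1). Under boundedness and concentration, $e^{O(1/\delta)}\log p$ cells suffice at signal level $\delta$. The cost per cell is linear in $p$ for the one-feature score and at most quadratic for the two-feature score (Theorem 3.2).

### 1.1 Related works

**Spatial confounding.** Influence and latent similarity cannot be separated without assumptions (Shalizi and Thomas, 2011). Wu and Bhattacharya (2024) test one against the other on a single network. They assume faithfulness and exclude their joint presence in a layer of variables. Tang et al. (2026) identify effects under structured covariance models for the confounder. Ni (2026) identifies a ligand effect in a linear model whose confounder has known spatial covariance. Schlicke (2026) studies snapshot identifiability of directed linear reaction–diffusion systems. Our model allows interaction and confounding together and imposes no parametric form on either.

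**Graphical models with hidden variables.** Guarantees from independent samples use structure such as a sparse plus low-rank Gaussian precision matrix (Chandrasekaran et al., 2012) or ferromagnetism (Bresler et al., 2019). Closest in spirit is Gaitonde et al. (2024). They detect higher-order edges in nearly quadratic time with a two-variable statistic, also when other variables are hidden. They observe the individual updates of a Glauber trajectory, whereas we observe a static field.

**Tools.** The Hilbert space in our proofs comes from reflection positivity (Osterwalder and Schrader, 1973; Fröhlich et al., 1978). Our first score is the nugget effect of geostatistics (Matheron, 1963). Hu and Shum (2012) cancel hidden dynamics by multiplying transition operators and their inverses, under completeness conditions on the observations. Bakshi et al. (2024) approximate imaginary-time conjugation by polynomials to learn quantum Hamiltonians. The steps specific to this paper are the product formula (5), the use of a second lattice direction to prevent cancellation, and the matrix arguments that turn vanishing scores into absence of interaction.

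## 2 ZERO-LAG EXTRAPOLATION

There are finitely many features, of which $p$ are observed. Feature $a$ takes values in a finite set $\mathcal X_a$ with at least two elements. Cell $i\in\mathbb Z^d$ has state $x^i\in\mathcal X=\prod_a\mathcal X_a$.

Let $F:\mathcal X\to(0,\infty)$ be arbitrary and let $K:\mathcal X^2\to(0,\infty)$ be symmetric. A law $\mu$ is a *Gibbs measure* if, for every finite $\Lambda\subset\mathbb Z^d$, the conditional law of the cells in $\Lambda$ given the others is proportional to

$$\prod_{i\in\Lambda}F(x^i)\prod_{\text{edges }\{i,j\}\text{ meeting }\Lambda}K(x^i,x^j).\tag{1}$$

Thus $F$ describes regulation within a cell and $K$ describes coupling between cells. A factor $c(x)c(y)$ can be moved from $K$ into $F$. We use this freedom to impose $K(\cdot,o)=1$ for a reference state $o$.

**Definition 2.1.** Features $a,b$, possibly equal, are *linked*, written $a\sim b$, if

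$$K(x,y)K(x',y')\ne K(x,y')K(x',y)$$

for some $x,x'$ differing only at $a$ and some $y,y'$ differing only at $b$. A feature is *active* if it is linked to some feature, and *passive* otherwise. The *modules* are the connected components of $\sim$ on the active features. The set of *interacting features* is

$$S^*=\{a\text{ observed}:\ a\sim b\text{ for some }b\ne a\}.$$

For adjacent cells $i,j$, formula (1) shows that $a\sim b$ exactly when $I(x_a^i;x_b^j\mid\text{all other variables})>0$. Equivalently, the Glauber update of $x^j_b$ depends on $x^i_a$. This is the usual causal reading of an undirected equilibrium model (Lauritzen and Richardson, 2002).

Two kinds of nuisance feature lie outside $S^*$. Passive features include cell type markers. Active features linked only to themselves have their own spatial autocorrelation.

The coupling factorizes over modules as $K(x,y)=\prod_UK_U(x_U,y_U)$ (Lemma A.1). For a union of modules $W$, put $K_W=\bigotimes_{U\subseteq W}K_U$.

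**Assumptions:**

**A1 Spatial Markov model.** We have $d\ge2$, and $\mu$ is a Gibbs measure for (1).

**A2 Stationarity and reflection positivity.** The law $\mu$ is translation invariant. For $j=1,2$ it is invariant under the reflection $\theta_j:i_j\mapsto-i_j$, and $\mathbb E[A\cdot\theta_jA]\ge0$ for every real function $A$ of finitely many cells in $\{i_j\ge0\}$.

**A3 Nonsingularity.** The matrix $K_U$ is invertible for every module $U$, observed or not.

**Remark 2.2.** On a torus of even side, the two halves are conditionally independent mirror copies given the two hyperplanes between them. Hence every infinite-volume limit of these torus measures satisfies A2, at any interaction strength (Fröhlich et al., 1978). In particular, A2 holds whenever the Gibbs measure is unique. A3 holds for almost every coupling with given modules. No assumption requires the observed features to be informative about the hidden ones.

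Let $C_L$ be the Chebyshev polynomial of degree $L$. The Fejér polynomial is

$$\rho_L(t)=\frac{1-C_L(1-2t^2)}{2L^2t^2},\qquad\text{so that}\qquad\rho_L(\sin\vartheta)=\Big(\frac{\sin L\vartheta}{L\sin\vartheta}\Big)^2.$$

Write $1-\rho_L(t)=\sum_{j=1}^{L-1}c_{L,j}t^{2j}$. For a sequence $s(k)$, define

$$\operatorname{Ext}_Ls=\sum_{j=1}^{L-1}c_{L,j}\,s(2j),\qquad\operatorname{Ext}s=\lim_{L\to\infty}\operatorname{Ext}_Ls.$$

This predicts $s(0)$ from lags $k\ge2$. For example, $\operatorname{Ext}t^k=1$ when $0<|t|\le1$.

**Definition 2.3.** Write $a(t,z)$ for the value of feature $a$ in cell $te_1+ze_2$. All extrapolations below are in $k$. The *nugget* of $a$ is

$$N_a=1-\operatorname{Ext}\mathbb P\big(a(0,0)=a(k,0)\big).\tag{2}$$

For $u\in\mathcal X_a$ and $v\in\mathcal X_b$, let

$$\xi_k(z)=\mathbf 1\{a(1,z)=u,\ b(k,z)=v\}-\mathbf 1\{b(0,z)=v,\ a(k+1,z)=u\}.$$

The *two-feature score* is

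$$\Delta_{ab}=\sum_{u,v}\operatorname{Ext}\mathbb E[\xi_k(0)\xi_k(2)].\tag{3}$$

For $\omega=(u,v,u',v')\in\mathcal X_a^4$, let $\eta_k(z)$ indicate that $(a(0,z),a(1,z),a(k,z),a(k+1,z))=\omega$. Let $\iota(z)$ indicate that $(a(0,z),a(1,z))=(u,v')$. The *one-feature score* is

$$\Gamma_a=\sum_\omega\Big(\mathbb E[\iota(0)\iota(2)]\,\operatorname{Ext}\mathbb E[\eta_k(0)\eta_k(2)]-\big(\operatorname{Ext}\mathbb E[\eta_k(0)\iota(2)]\big)^2\Big).\tag{4}$$

We use (3) and (4) only for active features. The following formula evaluates them. It is proved in Appendix A.2.

**Proposition 2.4.** *Assume A1–A3. Let $W$ be a union of modules and let $\Lambda$ be a finite subset of $\{i_1=0\}$. Put $Y_t=(x_W^{i+te_1})_{i\in\Lambda}$ and $\mathbf K=K_W^{\otimes\Lambda}$. For all real functions $A,B$ of two arguments,*

$$\operatorname{Ext}\mathbb E[A(Y_0,Y_1)B(Y_k,Y_{k+1})]=\mathbb E[(A\star B)(Y_0,Y_1)],\qquad A\star B=\frac{(\mathbf K\circ A)\,\mathbf K^{-1}(\mathbf K\circ B)}{\mathbf K}.\tag{5}$$

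*Here $\circ$ and the division are entrywise, and the other products are matrix products.*

The actual value at $k=0$ involves the pointwise product $AB$. Extrapolation replaces it by a noncommutative product that depends neither on $F$ nor on the other modules. Our scores test algebraic identities for this product, so within-cell confounding cannot change whether they vanish.

**Theorem 2.5.** *Assume A1–A3.*

1. *An observed feature $a$ is active if and only if $N_a=0$.*
2. *For observed active $a\ne b$, we have $\Delta_{ab}\ge0$, with equality whenever $a$ and $b$ lie in different modules.*
3. *Join observed active features $a\neq b$ when $\Delta_{ab}+\Delta_{ba}>0$. Every fully observed module is a connected component of this graph.*

*In particular, if no hidden feature is linked to an observed one, then $S^*$ is exactly the set of non-isolated vertices.*

The last hypothesis still allows hidden features to be tied to all observed features through $F$. The next theorem also allows hidden partners across cells.

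**Theorem 2.6.** *Assume A1–A3, and let $a$ be an observed active feature in module $U$. Then $\Gamma_a\ge0$, and $\Gamma_a>0$ implies $a\in S^*$. The converse holds if $K_U$ is positive definite and has the form*

$$K_U\big((u,h),(v,h')\big)=\kappa(u,v)\,g(u,h')\,g(v,h)\,K_0(h,h')\tag{6}$$

*with positive factors, where $u,v$ are values of $a$ and $h,h'$ are states of $U\setminus\{a\}$.*

*In particular, suppose that $\log K(x,y)=\sum_{a,b}J_{ab}(x_a,y_b)$ is pairwise and that every $K_U$ is positive definite. Then, whichever features are hidden,*

$$S^*=\{a\text{ observed}:\ N_a=0,\ \Gamma_a>0\}.$$

The proofs are in Appendices A.3 and A.4.

## 3 ESTIMATION FROM ONE SNAPSHOT

Observe one configuration on a centered cube of $n$ cells. In (2)–(4), replace $\operatorname{Ext}$ by $\operatorname{Ext}_L$. Replace each expectation by its average over all translates of the window $\{0,\dots,2L-1\}e_1+\{0,1,2\}e_2$ that fit in the cube. This defines $\hat N_a$, $\hat\Delta_{ab}$ and $\hat\Gamma_a$ by counting patterns, with no optimization.

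**Theorem 3.1.** *Assume A1–A3. Let $n\to\infty$ and then $L\to\infty$. Almost surely, $\hat N_a$ converges for all observed features, $\hat\Delta_{ab}$ and $\hat\Gamma_a$ converge for the active ones, and the limits satisfy the conclusions of Theorems 2.5 and 2.6.*

Ergodicity is not needed. The proof is in Appendix A.5.

### 3.1 Finite samples

For a bound that is uniform in the number of features, fix $R\ge2$ and add two assumptions.

**A4 Boundedness.** Each module and each passive feature has at most $R$ states. The entries of $K_U$ lie in $[1/R,R]$, and those of $K_U^{-1}$ lie in $[-R,R]$. Changing the state of one module or one passive feature changes $F$ by a factor of at most $R$.

**A5 Concentration.** Let $\Phi$ depend on at most two observed features in finitely many cells, and suppose it changes by at most $c_i$ when cell $i$ is altered. Then $\mathbb P(|\Phi-\mathbb E\Phi|>t)\le2\exp\big(-t^2/(R\sum_ic_i^2)\big)$.

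Inequalities of the form A5 hold under Dobrushin's uniqueness condition (Külske, 2003).

**Theorem 3.2.** *Assume A1–A5. There are constants $C_0,C_1$, depending only on $d$ and $R$, with the following property. Let $0<\delta<1/(2R^2)$ and $0<\varepsilon<1/2$. Suppose every nonzero score $\Delta_{ab}$ or $\Gamma_a$ of observed active features exceeds $2\delta$. Take*

$$L=\lceil C_0/\delta\rceil,\qquad n\ge e^{C_1/\delta}\log(p/\varepsilon).$$

*With probability at least $1-\varepsilon$, the observed active features are exactly those with $\hat N_a\le\delta$, and among them*

$$\hat\Delta_{ab}>\delta\iff\Delta_{ab}>0,\qquad\hat\Gamma_a>\delta\iff\Gamma_a>0.$$

*Computing all $\hat N_a$ and $\hat\Gamma_a$ takes $O_{d,R}(nLp)$ operations. Computing $\hat\Delta$ on $q$ retained features takes $O_{d,R}(nLq^2)$. Moreover, each nonzero score within a module $U$ is at least a positive constant depending only on $d$, $R$ and $K_U$.*

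By the last statement, adding features cannot dilute the signal below a fixed level as long as A4 holds. The proof is in Appendix A.6.

### 3.2 Output interpretation

The scores identify modules, and $\Delta_{ab}>0$ need not mean that $a\sim b$. The direct links and their strengths are obtained in a second step, which again needs no adjustment for confounders.

**Theorem 3.3.** *Assume A1–A3, and let $U$ be a fully observed module. Put $Y_t=x_U^{te_1}$. There are states $v,u'$ of $U$ for which the denominator of*

$$H(u,v')=\frac{\mathbb P(Y_0=u,\ Y_1=v')}{\operatorname{Ext}\mathbb P(Y_0=u,\ Y_1=v,\ Y_k=u',\ Y_{k+1}=v')}$$

*is nonzero for all $u,v'$. For any such choice,*

$$K_U(u,v')=\frac{H(u,v')\,H(o_U,o_U)}{H(u,o_U)\,H(o_U,v')}.$$

The proof is in Appendix A.7.

## 4 EXAMPLES

The examples are exact calculations. Binary features take the values $\pm1$.

### 4.1 A ligand and a receptor with a hidden cell type

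Let $a,b$ be binary, let $h$ be a hidden cell type, and add any number of passive markers. With primes marking the neighboring cell, take

$$\log K=\beta\,\mathbf 1\{h=h'\}+\alpha(aa'+bb')+J(ab'+ba'),\qquad\alpha,\beta>0.$$

The $(a,b)$ factor has eigenvalues $2\sinh2(\alpha\pm J)$, together with the two positive eigenvalues of

$$2\begin{pmatrix}\cosh2(\alpha+J)&1\\1&\cosh2(\alpha-J)\end{pmatrix}.$$

Take any $F$ and any Gibbs measure satisfying A2. If $|J|\ne\alpha$, then $\Delta_{ab}+\Delta_{ba}>0$ exactly when $J\ne0$. If $|J|<\alpha$, then $\Gamma_a>0$ exactly when $J\neq0$. In that range the pattern of the ligand alone reveals the interaction.

### 4.2 One dimension is not enough

Take $d=1$, three binary features and $F=1$. Put $s_a=x_ay_a$ and

$$K(x,y)=\prod_{a=1}^3(1+s_a/2)+\epsilon\,s_1s_2s_3,\qquad0\le\epsilon<1/8.$$

The entries are positive, and so are the eigenvalues $8$, $4$, $2$ and $1+8\epsilon$. For $\epsilon=0$, no two distinct features are linked. For $\epsilon>0$ all are, because $(27/8+\epsilon)(3/8+\epsilon)>(9/8-\epsilon)^2$.

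The field is a stationary random walk on $\{\pm1\}^3$. The joint law of any two coordinates of its increments does not depend on $\epsilon$. Hence the laws of feature pairs cannot determine $S^*$ on a line. On $\mathbb Z^2$, Theorem 2.5 shows that they do for the same couplings.

### 4.3 Nonsingularity cannot be dropped

Take $d\ge2$, $F=1$ and $K=\exp(Jx_1x_2x_3y_1y_2y_3)$, with $J$ small enough that the Gibbs measure is unique. For $J\ne0$, all three features interact and $K$ has rank two. Given the field $x_1x_2x_3$, any two of the features consist of independent fair signs. Their law is therefore the same as for $J=0$.

### 4.4 One feature is not enough for general couplings

Take $F=1$ and $K=\exp(Jx_1y_1+Jx_1x_2y_1y_2)$ with small $J>0$. The fields $x_1$ and $x_1x_2$ are independent Ising models, and $K$ is positive definite. Feature 1 is linked to feature 2, yet it has the law of a feature linked only to itself. So Theorem 2.6 needs a restriction such as (6), and the number two in Theorem 2.5 is optimal.

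## 5 CONCLUSIONS

Under A1–A3, fully observed modules are determined by the laws of feature pairs. For pairwise positive definite couplings, the interacting set is determined by the laws of single features. Within this model, the conditioning-free selection sought by Dong and Kluger can be done exactly, without faithfulness or causal sufficiency.

**Limitations.** We treat finite-valued features on a cubic lattice, with hidden features in joint equilibrium with the observed ones. Irregular cell graphs, time series and frozen external environments are not covered. Links are symmetric, so we do not separate senders from receivers. The sample bound is exponential in $1/\delta$, and we have not tested the estimator on data.

**Broader impact.** Targeted spatial assays measure only a panel of genes. Theorem 2.6 shows that, under its assumptions, such a panel still reveals which of its genes interact, including interactions with genes outside the panel.

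## APPENDIX

## A PROOFS

A function is *local* if it depends on finitely many cells. When A4 is assumed, $C$ denotes a constant that depends only on $d$ and $R$ and may change between occurrences.

### A.1 Preliminaries

**Lemma A.1.** *We have $K=\prod_UK_U(x_U,y_U)$. The active features form a Gibbs field with coupling $K$ and site weight $\bar F$, the sum of $F$ over the passive coordinates. Given the active field, the passive parts of the cells are independent, each with law proportional to $F$.*

*Proof.* The function $\ell=\log K$ vanishes when either argument is $o$. Inclusion–exclusion therefore gives

$$\ell(x,y)=\sum_{V,V'\ne\emptyset}\ell_{V,V'}(x_V,y_{V'}),$$

where $\ell_{V,V'}$ is the iterated difference of $\ell$ at $(o,o)$ in the coordinates $V$ of $x$ and $V'$ of $y$. This difference vanishes unless $a\sim b$ for all $a\in V$ and $b\in V'$. In that case $V\cup V'$ lies in one module. This proves the factorization. The other claims follow from (1), since $K$ involves no passive feature. ∎

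**The transfer operator.** We recall the standard construction, applied to the active field. Call $\{i_1=t\}$ layer $t$. Let $\mathcal E_+$ be the space of real local functions of the active variables in layers $t\ge0$. Write $\theta=\theta_1$, and let $\tau$ move a function up by one layer.

By A2, the form $\langle A,B\rangle=\mathbb E[\theta A\cdot B]$ is symmetric and positive semidefinite on $\mathcal E_+$, and $\langle A,\tau B\rangle=\langle\tau A,B\rangle$. Also $\|A\|\le\|A\|_\infty$. Iterating $\|\tau A\|^2\le\|A\|\|\tau^2A\|$ gives

$$\|\tau A\|\le\|A\|^{1-2^{-m}}\|A\|_\infty^{2^{-m}}\quad\text{for all }m\ge1,$$

so $\|\tau A\|\le\|A\|$. Divide by the null space and complete. Then $\tau$ induces a self-adjoint contraction $T$ on the resulting Hilbert space. If $A$ depends only on layer 0, then $\|A\|^2=\mathbb EA^2$.

**Lemma A.2.** *Use the notation of Proposition 2.4. Suppose $B\in\mathcal E_+$ depends on layer 0 only through $Y_0$. Then there is $B^\flat\in\mathcal E_+$ with $TB^\flat=B$ in the Hilbert space. If A4 holds, $W$ contains at most two modules and $|\Lambda|\le2$, then $\|B^\flat\|_\infty\le C\|B\|_\infty$.*

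*Proof.* Let $\mathcal G$ be generated by all active variables except $Y_1$. By Lemma A.1,

$$\mathbb P(Y_1=y\mid\mathcal G)=Z^{-1}\mathbf K(Y_0,y)\,w(y).\tag{7}$$

Here $Z$ normalizes, and $w(y)>0$ collects the site weights and the couplings within layer 1 and to layer 2. Thus $w$ depends only on finitely many variables in layers $t\ge1$. This is where we use that $W$ is a union of modules.

Write $B=B(Y_0,Y_1)$, suppressing its other arguments, which lie in layers $t\ge1$. Define

$$B'(y)=\frac1{w(y)}\sum_{x,y'}\mathbf K^{-1}(y,x)\,\mathbf K(x,y')\,B(x,y')\,w(y').\tag{8}$$

The random variable $B'(Y_1)$ is local and depends only on layers $t\ge1$. It therefore equals $\tau B^\flat$ for some $B^\flat\in\mathcal E_+$.

Substituting (8) into (7) cancels $\mathbf K^{-1}$ and gives $\mathbb E[B'(Y_1)\mid\mathcal G]=\mathbb E[B\mid\mathcal G]$. For every $A\in\mathcal E_+$, the function $\theta A$ is $\mathcal G$-measurable. Hence $\langle A,\tau B^\flat\rangle=\langle A,B\rangle$, which means $TB^\flat=B$.

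Under the additional hypotheses, the number of terms in (8), the matrix entries and the ratios $w(y')/w(y)$ are all bounded by $C$. ∎

The next lemma is the only place where $d\ge2$ is used.

**Lemma A.3.** *Let $W$ be a union of modules. On functions of two states of $W$, the form*

$$Q(\varphi,\psi)=\mathbb E\big[\varphi(x_W^0,x_W^{e_1})\,\psi(x_W^{2e_2},x_W^{2e_2+e_1})\big]$$

*is an inner product. If A4 holds and $W$ is one module, then $Q(\varphi,\varphi)\ge\|\varphi\|_\infty^2/C$.*

*Proof.* Repeat the construction above in direction $e_2$, and call the transfer operator $T_2$. Both $0$ and $e_1$ lie in the hyperplane $\{i_2=0\}$. Therefore

$$Q(\varphi,\psi)=\langle\varphi,T_2^2\psi\rangle=\langle T_2\varphi,T_2\psi\rangle.$$

Lemma A.2 in direction $e_2$, with $\Lambda=\{0,e_1\}$, gives

$$\mathbb E\varphi^2=\langle\varphi,T_2\varphi^\flat\rangle=\langle T_2\varphi,\varphi^\flat\rangle\le Q(\varphi,\varphi)^{1/2}\|\varphi^\flat\|_\infty.$$

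Every value of $(x_W^0,x_W^{e_1})$ has positive probability, so $Q(\varphi,\varphi)=0$ forces $\varphi=0$.

Under A4 and for one module, these probabilities are at least $1/C$, and $\|\varphi^\flat\|_\infty\le C\|\varphi\|_\infty$. The lower bound follows. ∎

### A.2 Proof of Proposition 2.4

*Proof.* **Step 1.** Put $\tilde A=A(Y_1,Y_0)$ and $B=B(Y_0,Y_1)$, both in $\mathcal E_+$. For $k\ge1$, stationarity and Lemma A.2 give

$$s(k):=\mathbb E[A(Y_0,Y_1)B(Y_k,Y_{k+1})]=\langle\tilde A,T^{k-1}B\rangle=\langle\tilde A,T^kB^\flat\rangle.$$

Hence $\operatorname{Ext}_Ls=\langle\tilde A,(1-\rho_L(T))B^\flat\rangle$.

On $[-1,1]$ we have $0\le\rho_L\le1$ and $|t|\rho_L(t)\le|t|\rho_L(t)^{1/2}\le1/L$. Since $\tilde A=T\tilde A^\flat$, the spectral theorem yields

$$\big|\operatorname{Ext}_Ls-\langle\tilde A,B^\flat\rangle\big|=\big|\langle\tilde A^\flat,T\rho_L(T)B^\flat\rangle\big|\le\frac{\|\tilde A^\flat\|_\infty\|B^\flat\|_\infty}{L}.\tag{9}$$

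**Step 2.** Shifting by one layer gives $\langle\tilde A,B^\flat\rangle=\mathbb E[A(Y_0,Y_1)B'(Y_1)]$. By (7) and (8),

$$\mathbb E[A(Y_0,Y_1)B'(Y_1)\mid\mathcal G]=Z^{-1}\sum_{y'}\big[(\mathbf K\circ A)\mathbf K^{-1}(\mathbf K\circ B)\big](Y_0,y')\,w(y').$$

By (7) again, the right side is $\mathbb E[(A\star B)(Y_0,Y_1)\mid\mathcal G]$. Taking expectations proves (5). ∎

We will use two immediate properties of $\star$. The constant function 1 is its unit. For $\Lambda=\{0,2e_2\}$,

$$(A_1\otimes A_2)\star(B_1\otimes B_2)=(A_1\star B_1)\otimes(A_2\star B_2).\tag{10}$$

### A.3 Proof of Theorem 2.5

*Proof.* **Step 1. The nugget.** Let $f_u$ be the conditional probability that $x_a^0=u$ given the active state of cell 0. By Lemma A.1,

$$\mathbb P\big(a(0,0)=a(k,0)\big)=\sum_u\langle f_u,T^kf_u\rangle\qquad(k\ge1).$$

So the version of (2) that uses $\operatorname{Ext}_L$ equals

$$N_{a,L}=1-\sum_u\mathbb Ef_u^2+\sum_u\langle f_u,\rho_L(T)f_u\rangle.\tag{11}$$

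Each term in the last sum is nonnegative. It is at most $\|f_u^\flat\|_\infty/L$, because $f_u=Tf_u^\flat$ by Lemma A.2. Thus $N_a=1-\sum_u\mathbb Ef_u^2$.

If $a$ is active, the $f_u$ are indicators summing to one, and $N_a=0$. If $a$ is passive, then $0<f_u<1$ because $F>0$, and $N_a>0$.

**Step 2. The score measures a commutator.** Let $a,b$ be active, and let $W$ be the union of their modules. Let $\Pi_{a=u}$ be the diagonal matrix indicating $x_a=u$. Put $A(x,y)=\mathbf 1\{y_a=u\}$ and $B(x,y)=\mathbf 1\{x_b=v\}$. Along either row of cells,

$$\xi_k=A(Y_0,Y_1)B(Y_k,Y_{k+1})-B(Y_0,Y_1)A(Y_k,Y_{k+1}).$$

Expand $\xi_k(0)\xi_k(2)$ into four terms and apply (5) and (10). This gives $\Delta_{ab}=\sum_{u,v}Q(\varphi_{uv},\varphi_{uv})$, where

$$\varphi_{uv}=A\star B-B\star A=\frac{\big[K_W\Pi_{a=u}K_W^{-1},\ \Pi_{b=v}\big]\,K_W}{K_W}.\tag{12}$$

The brackets denote a commutator, and the division is entrywise.

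By Lemma A.3, $\Delta_{ab}\ge0$, with equality exactly when all these commutators vanish. If $a$ and $b$ lie in different modules, the two matrices act on different tensor factors and so commute. This proves part 2.

**Step 3. Commutation excludes links.** Let $U$ be a fully observed module. Suppose $U$ is partitioned into nonempty sets $V,V'$ with $\Delta_{ab}=0$ for all $a\in V$ and $b\in V'$. Taking products of the commuting matrices from Step 2, we find that $K_U\Pi_{V=s}K_U^{-1}$ commutes with $\Pi_{V'=r}$ for all states $s$ of $V$ and $r$ of $V'$.

Let $E_s$ be the range of $K_U\Pi_{V=s}K_U^{-1}$. It is spanned by the columns of $K_U$ with $y_V=s$, so $\dim E_s=|\mathcal X_{V'}|$. By commutation,

$$E_s=\bigoplus_{r\in\mathcal X_{V'}}\Pi_{V'=r}E_s.$$

Every summand is nonzero because $K_U$ has positive entries. Counting dimensions shows that every summand has dimension one.

Consequently, for each $r$ and $s$, the submatrix of $K_U$ with $x_{V'}=r$ and $y_V=s$ has rank one. Its rows are indexed by $x_V$ and its columns by $y_{V'}$. For $a\in V$ and $b\in V'$, the four entries in Definition 2.1 form a $2\times2$ submatrix of one of these matrices. Hence $a\not\sim b$.

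This contradicts the connectedness of $U$. So $U$ is connected in the score graph, and by part 2 no edge leaves it. Finally, if no hidden feature is linked to an observed one, every module containing an observed feature is fully observed. ∎

### A.4 Proof of Theorem 2.6

*Proof.* **Step 1. The score is a sum of Gram determinants.** Take $W=U$. For $\omega=(u,v,u',v')$, put $I_\omega(x,y)=\mathbf 1\{x_a=u,\ y_a=v'\}$ and

$$\psi_\omega=\mathbf 1\{x_a=u,\ y_a=v\}\star\mathbf 1\{x_a=u',\ y_a=v'\}.$$

Apply (5) and (10), using $I_\omega\star1=I_\omega$ for the mixed term. We obtain

$$\Gamma_a=\sum_\omega\big(Q(I_\omega,I_\omega)\,Q(\psi_\omega,\psi_\omega)-Q(\psi_\omega,I_\omega)^2\big).\tag{13}$$

By Lemma A.3 and Cauchy–Schwarz, $\Gamma_a\ge0$. Equality holds exactly when every $\psi_\omega$ is a multiple of $I_\omega$.

The function $\psi_\omega$ vanishes outside the support of $I_\omega$. If $a\notin S^*$, then $U=\{a\}$ and this support is a single point, so $\Gamma_a=0$.

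**Step 2. A vanishing score factorizes the blocks.** Now let $K_U$ be positive definite and of the form (6). Suppose, for a contradiction, that $U\ne\{a\}$ and $\Gamma_a=0$.

Write $K_{uv}$ and $M_{uv}$ for the blocks of $K_U$ and $K_U^{-1}$ indexed by values of $a$. With $D_u=\operatorname{diag}g(u,\cdot)$, formula (6) reads

$$K_{uv}=\kappa(u,v)\,D_vK_0D_u.\tag{14}$$

The principal block $K_{uu}$ is positive definite. Hence $K_0$ is symmetric and positive definite, and every block $K_{uv}$ is invertible. By Step 1, there are scalars $c_\omega$ with

$$K_{uv}M_{vu'}K_{u'v'}=c_\omega K_{uv'}.$$

Fix $v,u'$ with $M_{vu'}\ne0$. The left side is then nonzero, so $c_\omega\ne0$ for all $u,v'$. Thus $K_{uv'}$ is a nonzero multiple of $P_uP'_{v'}$, where $P_u=K_{uv}M_{vu'}$ and $P'_{v'}=K_{u'v'}$. Both factors are invertible because their product is.

For any two values of $a$, labeled 1 and 2, it follows that $K_{12}K_{22}^{-1}K_{21}$ is a multiple of $K_{11}$.

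**Step 3. Positivity forces decoupling.** Substitute (14) and put $D=D_1D_2^{-1}$. For some scalar $c$,

$$K_0DK_0^{-1}DK_0=c\,DK_0D.$$

Multiply by $K_0^{-1/2}$ on the left and on the right. With $G=K_0^{1/2}DK_0^{-1/2}$, this becomes $GG^\top=c\,G^\top G$. Taking traces gives $c=1$, so $G$ is normal.

Since $G$ is similar to $D$, its spectrum is real. Hence $G=G^\top$, which says that $K_0D=DK_0$. All entries of $K_0$ are positive, so the diagonal matrix $D$ is scalar.

This holds for every two values of $a$, so $g(u,h)=g_1(u)g_2(h)$. By (6), $a$ is then linked to no other feature, contradicting $U\ne\{a\}$.

Finally, a pairwise coupling has the form (6) for every $a$, as one sees by grouping its terms according to where $a$ occurs. Together with Theorem 2.5(1), this gives the formula for $S^*$. ∎

### A.5 Proof of Theorem 3.1

*Proof.* Let $\mathcal I$ be the $\sigma$-field of translation invariant events. Almost every conditional law $\mu(\cdot\mid\mathcal I)$ is a translation invariant Gibbs measure for the same $F$ and $K$ (Georgii, 2011, Chapter 14). By the ergodic theorem, the window averages converge almost surely to expectations under this law. It remains to show that this law satisfies A2.

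Fix $\theta=\theta_j$, and let $g$ be bounded and translation invariant. Approximate $g$ in $L^2$ by local functions, and translate each of them into $\{i_j\ge0\}$. The translates approximate $g$ equally well. Hence

$$\mathbb E[gA\cdot\theta(gA)]\ge0\tag{15}$$

for every local function $A$ of that half-space.

The function $g-\theta g$ is also bounded and translation invariant. Applying (15) to it with $A=1$ gives $-\mathbb E(g-\theta g)^2\ge0$. So $\theta g=g$ almost surely.

It follows that $\mathbb E[g\,\theta B]=\mathbb E[gB]$ for all local $B$, and that $\mathbb E[g^2A\,\theta A]\ge0$. Since $g$ is arbitrary,

$$\mathbb E[\theta B\mid\mathcal I]=\mathbb E[B\mid\mathcal I],\qquad\mathbb E[A\,\theta A\mid\mathcal I]\ge0$$

almost surely. These relations hold simultaneously for the countably many rational-valued local functions, and then for all local functions by continuity. Theorems 2.5 and 2.6 therefore apply to almost every $\mu(\cdot\mid\mathcal I)$. ∎

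### A.6 Proof of Theorem 3.2

*Proof.* **Step 1. Bias.** Each extrapolation in (3) and (4) involves at most two modules and has $|\Lambda|\le2$. By Lemma A.2 and (9), its limit is bounded by $C$ and its truncation error by $C/L$.

For active $a$, the function $f_u$ involves only one module, so (11) gives $0\le N_{a,L}\le C/L$. For passive $a$, A4 gives $f_u\ge R^{-2}$ for every $u$, and hence $\max_uf_u\le1-R^{-2}$. Then (11) gives $N_{a,L}\ge R^{-2}$ for every $L$.

**Step 2. Fluctuations.** For $C_1$ large, the cube has side at least $4L$, so it contains at least $n/4$ windows. Each averaged function is bounded by 1 in absolute value and involves at most eight cells. Altering one cell therefore changes its average by at most $64/n$.

There are at most $CLp^2$ averages. By A5 and a union bound, with probability at least $1-\varepsilon$ they all lie within

$$t=C\sqrt{\log(Lp/\varepsilon)/n}$$

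of their expectations.

The Chebyshev recurrence shows that the absolute values of the coefficients of $C_L(1-2t^2)$ sum to at most $7^L$. Hence $\sum_j|c_{L,j}|\le7^L$, and the sampling error of each extrapolation is at most $7^Lt$. This is at most $1/L$ once $C_1$ is large in terms of $C_0$.

**Step 3. Thresholding.** Each score is a polynomial of degree at most two in boundedly many bounded quantities. So all estimates for active features have error at most $C/L$. This is below $\delta$ for $C_0$ large. For passive features, $\hat N_a\ge R^{-2}-\delta>\delta$. The selection claims follow.

Each score uses $O_R(L)$ averages of at most $n$ terms, which gives the operation counts.

**Step 4. Signal size.** By Lemma A.3, (12) and (13),

$$\Delta_{ab}\ge\frac1C\max_{u,v}\|\varphi_{uv}\|_\infty^2,\qquad\Gamma_a\ge\frac1C\max_\omega\min_{c\in\mathbb R}\|\psi_\omega-cI_\omega\|_\infty^2.$$

For the second bound, write each summand of (13) as $Q(I_\omega,I_\omega)\min_cQ(\psi_\omega-cI_\omega,\psi_\omega-cI_\omega)$. Both maxima depend only on $K_U$, and each is positive whenever the corresponding score is. ∎

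### A.7 Proof of Theorem 3.3

*Proof.* Apply (5) with $W=U$ and $\Lambda=\{0\}$, taking $A$ and $B$ to be the indicators of $(u,v)$ and $(u',v')$. The denominator of $H$ equals

$$\mathbb P(Y_0=u,\ Y_1=v')\,\frac{K_U(u,v)\,K_U^{-1}(v,u')\,K_U(u',v')}{K_U(u,v')}.$$

This is nonzero exactly when $K_U^{-1}(v,u')\ne0$, which holds for some $v,u'$. For such a choice, $H(u,v')$ equals $K_U(u,v')$ times a function of $u$ times a function of $v'$. These two functions cancel in the stated ratio. The normalization $K_U(\cdot,o_U)=K_U(o_U,\cdot)=1$ completes the proof. ∎
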